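# BFGS WITH THE WRONG SIGN IN AN ADAPTIVE TRUST REGION ALGORITHM FOR LARGE-RESIDUAL LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive trust region algorithm of Sheng, Yuan, Cui, Duan and Wang estimates the second-order term $S$ of a least squares Hessian by the BFGS formula, with no curvature test. We ask what happens when the estimate has the wrong sign. We take smooth residuals, solve the subproblems exactly, update after every trial step, and consider runs in which no denominator vanishes. Suppose that the iterates remain in a compact convex set on which the Hessian is positive definite and $S$ is definite. Then they converge for every nonsingular symmetric initial matrix, and they converge Q-superlinearly whenever the limit is stationary. Neither bounded matrices nor the Dennis–Moré condition is assumed. If $S$ is positive definite, the limit is always stationary. In contrast, take any nonstationary point at which, tangentially to the level surface, the Hessian is positive definite and $S$ has a negative direction. This point is the limit of a run with a suitably chosen positive definite initial matrix. When $S$ is definite, a sign change in the update removes the failure.

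## 1. Introduction.

We study the least squares problem

$$\min_{x\in\mathbb R^n}F(x)=\tfrac12\|P(x)\|^2,\tag{1.1}$$

where $P:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J$. The map $P$ may be a fixed smoothing of a nonsmooth residual, as in the experiments of [17]. The gradient of $F$ is $g=J^TP$. Where $P$ is twice differentiable, the Hessian is

$$H=C+S,\qquad C=J^TJ,\qquad S=\sum_{i=1}^mP_i\nabla^2P_i .$$

For large residuals $S$ cannot be ignored. Sheng, Yuan, Cui, Duan and Wang [17] replace it by a matrix $B_k$, use the trust region radius $\lambda_k\|g(x_k)\|$ of Fan and Yuan [9], and set

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k},\qquad y_k\approx S(x_k)d_k .\tag{1.2}$$

Their global theorem assumes that $\{B_k\}$ is bounded. Their local theorem assumes the Dennis–Moré condition

$$\|(B_k-S(x_k))d_k\|=o(\|d_k\|).\tag{1.3}$$

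Formula (1.2) was designed for positive definite matrices. However, $S$ can be negative definite even when $F$ is strongly convex, and [17] restricts the sign of neither $B_0$ nor $y_k^Td_k$. This suggests a question. *If $B_k$ and $S$ have different signs, does the update recover by itself?*

The existing theory of (1.2) avoids this situation. Broyden, Dennis and Moré [1] start near a positive definite target. Powell [15], Griewank and Toint [11], Byrd and Nocedal [3], and Rodomanov and Nesterov [16] allow distant initial matrices but keep them positive definite. The work closest to ours is that of Zhou and Chen [19]. They apply BFGS to the second-order term in a line search method, with safeguards that preserve positive definiteness. The structured updates of [6, 7] permit an indefinite $S$, but they use other formulas. The SR1 trust region method permits indefinite matrices, and [2] proves that it is $(n+1)$-step superlinear when the matrices are bounded. The known failures of BFGS in [5, 8, 14, 18] concern line search methods.

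We answer the question for Algorithm 1 below. The first two results assume that the iterates eventually stay in a compact convex set on which $P$ is smooth, $H\succ0$ and $S$ is definite.

- For any nonsingular symmetric $B_0$, the iterates converge and the trust region becomes inactive. If $S\succ0$, the limit is stationary (Theorem 3.1).
- For either sign of $S$, a stationary limit forces (1.3) and Q-superlinear convergence (Theorem 4.1).
- Let $P$ be $C^3$ near a nonstationary point $\bar x$. If $H(\bar x)$ is positive definite on $g(\bar x)^\perp$ and $S(\bar x)$ has a negative direction there, then some run with $B_0\succ0$ converges to $\bar x$. Every step of this run is an accepted full step of a strictly convex model (Theorem 5.1).

To our knowledge, Theorem 4.1 is the first superlinear convergence theorem for BFGS matrices of arbitrary inertia. The difficulty is that an eigenvalue of the wrong sign can tend to infinity, so the usual trace and determinant estimates do not control $B_k$. We instead measure the distance from $(d_k,y_k)$ to the graph of $B_k$, and derive a scalar recursion that holds however large $B_k$ is.

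Section 2 collects the tools. Section 3 states the algorithm and proves that its iterates converge. Section 4 treats the rate, Section 5 constructs the nonstationary limits, and Section 6 concludes. Norms are Euclidean.

## 2. Preliminary.

Let $B$ be nonsingular and symmetric, and suppose that $d^TBd\ne0$ and $y^Td\ne0$. Write $B_+$ for the update (1.2), and put $t=d^TBd/y^Td$. The standard identities

$$B_+d=y,\qquad \det B_+=\frac{\det B}{t},\qquad B_+^{-1}=\Big(I-\frac{dy^T}{y^Td}\Big)B^{-1}\Big(I-\frac{yd^T}{y^Td}\Big)+\frac{dd^T}{y^Td}\tag{2.1}$$

are algebraic and need no sign condition.

**Proposition 2.1.** *The signs of the eigenvalues of $B_+$ are those of $B$, with one copy of $\operatorname{sign}(d^TBd)$ replaced by $\operatorname{sign}(y^Td)$.*

*Proof.* Let $B^0=B-Bdd^TB/d^TBd$. Then $B^0d=0$, so $B^0$ has the same inertia on every complement of $d$. As a quadratic form, it agrees with $B$ on $(Bd)^\perp$ and with $B_+$ on $y^\perp$. These subspaces are the $B$-orthogonal and $B_+$-orthogonal complements of $d$. ∎

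For a nonsingular symmetric $A$ and for $T\succ0$, let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $T^{1/2}A^{-1}T^{1/2}$. Define

$$\Psi(A,T)=\sum_{j}\log\big(1+(\gamma_j-1)^2\big)+\sum_{j:\,0<\gamma_j<1}\log\frac1{\gamma_j}\ \ge0 .\tag{2.2}$$

This function replaces the potential of [3]. In the positive definite case, the monotonicity of eigenvalues used below is due to Fletcher [10].

**Proposition 2.2.** *(i) Suppose that $d^TAd>0$. Let $A_+$ be the update of $A$ with the pair $(d,Td)$, and let $\delta=\Psi(A,T)-\Psi(A_+,T)$. Then $\delta\ge0$ and $d^TAd\le e^\delta d^TTd$. Moreover, there are vectors $a,b$ with*

$$A(d-a)=Td-b,\qquad a^TTa+b^TT^{-1}b\le3\delta\,d^TTd .$$

*(ii) If $e^{-s}T\preceq T'\preceq e^{s}T$, then $|\Psi(A,T')-\Psi(A,T)|\le4ns$.*

*Proof.* (i) After a change of variables, $T=I$ and $\|d\|=1$. Let $E=A^{-1}-I$, with eigenvalues $e_j=\gamma_j-1$. Let $E'$ be its compression to $d^\perp$, with ordered eigenvalues $e_j'$. By (2.1), $A_+^{-1}-I=E'\oplus0$.

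Put $e'_0=-\infty$ and $e_n'=+\infty$. The $j$th eigenvalue of $E'\oplus0$ is the point of $[e'_{j-1},e'_j]$ nearest to zero. By Cauchy interlacing, this interval contains $e_j$. Hence the new eigenvalue $\gamma_j^+$ lies between $\gamma_j$ and $1$. By Proposition 2.1 it has the same sign as $\gamma_j$.

Therefore neither sum in (2.2) increases. Also $0<\gamma_j^+/\gamma_j\le1$ unless $0<\gamma_j<1$, so

$$d^TAd=\prod_j\gamma_j^+/\gamma_j\le e^\delta .$$

The first sum in (2.2) equals $\log|\det(I+\mathrm iE)|^2$. Cramer's rule gives $\det(I+\mathrm iE')=\det(I+\mathrm iE)\,d^T(I+\mathrm iE)^{-1}d$. If $\omega_j$ are the coordinates of $d$ in an orthonormal eigenbasis of $E$, then

$$\delta\ge-\log|d^T(I+\mathrm iE)^{-1}d|^2\ge1-\|(I+\mathrm iE)^{-1}d\|^2=\sum_j\frac{\omega_j^2e_j^2}{1+e_j^2}.$$

The squared distance from $(d,d)$ to the graph of $A$ is $\sum_j\omega_j^2e_j^2/(1+\gamma_j^2)$. Since $1+e_j^2\le3(1+\gamma_j^2)$, it is at most $3\delta$.

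(ii) By Ostrowski's theorem [13, Theorem 4.5.9], replacing $T$ by $T'$ multiplies each $\gamma_j$ by a factor in $[e^{-s},e^s]$. On either half-line, the contribution of $\gamma_j$ to (2.2) is a $4$-Lipschitz function of $\log|\gamma_j|$. ∎

Section 5 uses the strong stable manifold theorem for maps that need not be invertible.

**Proposition 2.3** (see [12, Theorem 5.1]). *Let $\zeta^*$ be a fixed point of a $C^1$ map $\Phi$ on a finite-dimensional manifold. Split the tangent space into the spectral subspaces $E^s$ and $E^{cu}$ of $D\Phi(\zeta^*)$, for the eigenvalues of modulus less than one and at least one. There is a $C^1$ submanifold $W^s$ through $\zeta^*$, tangent to $E^s$, such that in a chart*

$$\|\Phi^k(\zeta)-\zeta^*\|\le cq^k\|\zeta-\zeta^*\|\qquad(\zeta\in W^s,\ k\ge0)$$

*for some constants $c$ and $q<1$.*

## 3. Algorithm and global convergence.

We write $g_k,C_k,S_k,H_k$ for values at $x_k$, and $M_k=C_k+B_k$.

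**Algorithm 1.**

**Step 0.** Choose $x_0$, a nonsingular symmetric $B_0$, $\lambda_0>0$, $0\le\alpha_0<\alpha_1<1$ and $0<\alpha_2<1<\alpha_3$. Set $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Let $d_k$ be a global minimizer of $g_k^Td+\frac12d^TM_kd$ subject to $\|d\|\le\Delta_k:=\lambda_k\|g_k\|$. Denote the minimum value by $-Pred_k$.

**Step 3.** Put $Ared_k=F(x_k)-F(x_k+d_k)$ and $r_k=Ared_k/Pred_k$. Take $x_{k+1}=x_k+d_k$ if $r_k>\alpha_0$, and $x_{k+1}=x_k$ otherwise.

**Step 4.** Set

$$\lambda_{k+1}=\begin{cases}\alpha_2\lambda_k&\text{if }r_k<\alpha_1,\\ \alpha_3\lambda_k&\text{if }r_k\ge\alpha_1\text{ and }\|d_k\|>\Delta_k/2,\\ \lambda_k&\text{otherwise.}\end{cases}$$

**Step 5.** Apply (1.2) with $y_k=g(x_k+d_k)-g_k-C(x_k+d_k)d_k$. Increase $k$ and return to Step 1.

A *run* is an infinite sequence of iterations in which neither denominator in (1.2) vanishes. By (2.1), every $B_k$ in a run is nonsingular.

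**Remark 3.1.** The vector $y_k$ is the one prescribed by the secant equation (3.3) of [17]. That paper updates at every iteration but writes the pair in terms of $x_{k+1}-x_k$, which vanishes after a rejection. We use the trial point, as in [2]. We also exclude $\alpha_3=1$.

By the optimality conditions for the subproblem [4, Section 7.2], there is $\nu_k\ge0$ with

$$(M_k+\nu_kI)d_k=-g_k,\qquad M_k+\nu_kI\succeq0,\qquad\nu_k(\Delta_k-\|d_k\|)=0 .\tag{3.1}$$

Consequently,

$$Pred_k=\tfrac12d_k^TM_kd_k+\nu_k\|d_k\|^2\ge-\tfrac12g_k^Td_k .\tag{3.2}$$

**Assumption A.** (i) A compact convex set $\Omega$ contains $x_k$ for all large $k$.

(ii) $P$ has Lipschitz continuous second derivatives near $\Omega$.

(iii) There are $\mu>0$ and $\sigma\in\{1,-1\}$ such that $H\succeq\mu I$ and $\sigma S\succeq\mu I$ on $\Omega$.

The set $\Omega$ may be a level set of $F$, or a small ball about the limit of a convergent run. Nothing is assumed about $B_k$. For the rest of this section, fix a run satisfying Assumption A. Constants, including those implied by $O(\cdot)$, may depend on the run but not on $k$.

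The first assertion below is essentially Lemma 4.1 of [17].

**Lemma 3.1.** *The sequence $\{\lambda_k\}$ is bounded and $d_k\to0$. This holds however the symmetric matrices $B_k$ are generated.*

*Proof.* Let $k$ be large and $r_k\ge\alpha_1$. Then $0<Ared_k\le-g_k^Td_k-\frac\mu2\|d_k\|^2$. Together with (3.2), this gives

$$\|d_k\|\le2\|g_k\|/\mu,\qquad Ared_k\ge\alpha_1\mu\|d_k\|^2/4 .$$

By the first inequality, $\lambda_k$ increases only when $\lambda_k<4/\mu$, so it is bounded. By the second, $d_k\to0$ along the indices with $r_k\ge\alpha_1$.

If $\liminf\|g_k\|=0$, there is a stationary accumulation point. Monotonicity of $F(x_k)$ and strong convexity on $\Omega$ show that $x_k$ converges to it. Hence $\Delta_k\to0$.

Otherwise $0<c\le\|g_k\|\le c'$ for all $k$. Fix $\epsilon>0$. For large $k$, an increase in Step 4 gives $\lambda_{k+1}<2\alpha_3\|d_k\|/c<\epsilon/c'$. A late step with $\|d_k\|\ge\epsilon$ requires $\lambda_k\ge\epsilon/c'$, and it multiplies $\lambda_k$ by $\alpha_2$. Now either $\lambda_k$ eventually stays below $\epsilon/c'$, or it is eventually nonincreasing and at least $\epsilon/c'$. In both cases there are only finitely many such steps. ∎

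Define the symmetric matrix

$$\mathcal S(x,d)=\int_0^1H(x+sd)\,ds-C(x+d).\tag{3.3}$$

For large $k$ we have $y_k=\mathcal S(x_k,d_k)d_k$. The matrices $T_k=\sigma\mathcal S(x_k,d_k)=\sigma S_k+O(\|d_k\|)$ are then bounded and uniformly positive definite, and $\sigma B_{k+1}$ is the update of $\sigma B_k$ with the pair $(d_k,T_kd_k)$. Put

$$\rho_k=y_k^Td_k,\qquad t_k=\frac{d_k^TB_kd_k}{\rho_k},\qquad z_k=B_kd_k-y_k,\qquad V_k=z_k^Td_k=(t_k-1)\rho_k .$$

By Proposition 2.1, the number of negative eigenvalues of $\sigma B_k$ is eventually nonincreasing, and it drops whenever $t_k<0$. We can therefore fix $k_0$ such that all the preceding statements hold, and $t_k>0$, for $k\ge k_0$. Eigenvalues of the wrong sign may still be present.

For $k\ge k_0$, let

$$\Psi_k=\Psi(\sigma B_k,T_k),\qquad\delta_k=\Psi_k-\Psi(\sigma B_{k+1},T_k)\ge0,\qquad\theta_k=\sqrt{\delta_k}+\|d_k\| .$$

As in [16], we bound changes of the reference matrix by the step lengths. Since $T_{k+1}-T_k=O(\|d_k\|+\|d_{k+1}\|)$, Proposition 2.2(ii) gives

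$$\Psi_{K+1}+\sum_{k=k_0}^K\delta_k=O(1+L_K),\qquad L_K:=\sum_{k=k_0}^K\|d_k\| .\tag{3.4}$$

Proposition 2.2(i) gives vectors $a_k,b_k$ such that

$$z_k=B_ka_k-b_k,\qquad\|a_k\|+\|b_k\|=O(\theta_k\|d_k\|),\qquad0<t_k\le e^{\theta_k^2}.\tag{3.5}$$

The vector $z_k$ may be much longer than $d_k$. Nevertheless, symmetry of $B_k$ yields

$$a_k^Tz_k=(z_k+b_k)^Td_k-a_k^Ty_k=V_k+O(\theta_k\|d_k\|^2).\tag{3.6}$$

**Lemma 3.2.** *There are $\bar\theta\in(0,1]$ and $c>0$ such that, whenever $k\ge k_0$ and $\theta_k\le\bar\theta$, we have $r_k\ge\alpha_1$ and*

$$V_k\ge-c\,\theta_k(1+\nu_k)\|d_k\|^2 .\tag{3.7}$$

*Proof.* By (3.5) and (3.6), $a_k^TB_ka_k=V_k+O(\theta_k\|d_k\|^2)$. Thus (3.7) follows from $a_k^T(M_k+\nu_kI)a_k\ge0$.

Next, $d_k^TM_kd_k=d_k^TH_kd_k+V_k+O(\|d_k\|^3)$. By (3.2) and Taylor's theorem,

$$Pred_k\ge\Big(\frac\mu2+\nu_k\Big)\|d_k\|^2+\frac{V_k}2-O(\|d_k\|^3),\qquad Ared_k-Pred_k=\frac{V_k}2+O(\|d_k\|^3).$$

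For small $\theta_k$, these relations and (3.7) give $r_k\ge1-O(\theta_k)$, uniformly in $\nu_k$. ∎

Call an index $k\ge k_0$ *regular* if $\theta_k\le\bar\theta$ and $\nu_k=0$. The next lemma is the main estimate.

**Lemma 3.3.** *The number $\bar\theta$ can be chosen so that the following holds. If $k$ and $k+1$ are regular and $\theta=\max\{\theta_k,\theta_{k+1}\}$, then*

$$V_{k+1}=t_kV_k+O(\theta\|d_k\|^2),\qquad\|d_{k+1}\|^2=O\big((1-t_k)^2+\theta\big)\|d_k\|^2 .\tag{3.8}$$

*Moreover, there are $c$ and $q<1$ such that, if $i,i+1,\dots,j$ are all regular, then*

$$\|d_j\|\le cq^{\,j-i}\|d_i\| .\tag{3.9}$$

*Proof.* Omit the index $k$ and write $+$ for $k+1$. Put $u=1-t$ and $D=\|d\|+\|d_+\|$. By (3.5), $u=O(1)$ and $V=O(\|d\|^2)$. The constants below do not depend on $\bar\theta$, once it is small.

Step $k$ is accepted and $(C+B)d=-g$, so

$$g_+=-z+(C_+-C)d=-z+O(\|d\|^2).\tag{3.10}$$

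Since also $(C_++B_+)d_+=-g_+$, we have

$$z_+=z-H_+d_++O(\theta D).\tag{3.11}$$

Insert $Ba=z+b$ and $Bd=z+y$ in (1.2). This gives

$$B_+a=\frac{\rho-b^Td}{t\rho}(z+y)-y+b+\frac{y^Ta}{\rho}y .$$

Multiply by $\tilde t=t\rho/(\rho-b^Td)=t+O(\theta)$ and use $B_+d=y$. We obtain

$$z=B_+w+O(\theta D),\qquad w:=\tilde ta-ud=O(D).\tag{3.12}$$

By symmetry of $S$, $d^Tz_+=y^Td_+-d^Ty_+=O(\theta D^2)$. By (3.6) and (3.11), $a^Tz_+=V+O(\theta D^2)$. Therefore

$$w^Tz_+=tV+O(\theta D^2).\tag{3.13}$$

We now compute $V_+$ in two ways, writing $\simeq$ for equality up to $O(\theta D^2)$. First, (3.5), (3.6) and (3.11)–(3.13) give

$$V_+\simeq a_+^Tz_+\simeq a_+^Tz\simeq w^TB_+a_+\simeq w^Tz_+\simeq tV .$$

Second, (3.11)–(3.13) give

$$V_++d_+^TH_+d_+\simeq d_+^Tz\simeq w^TB_+d_+=w^T(z_++y_+)\simeq tV-u\,d^Ty_+ .$$

Subtracting, we find $\mu\|d_+\|^2\le O(|u|\,\|d\|\,\|d_+\|)+O(\theta D^2)$. For small $\bar\theta$ this is the second relation in (3.8). It implies $D=O(\|d\|)$, and the first relation follows.

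We next claim that

$$V-V_+=u^2|\rho|+O(\theta\|d\|^2).$$

By (3.8), $V-V_+=-u^2\rho+O(\theta\|d\|^2)$. This proves the claim if $\sigma=-1$. If $\sigma=1$, then (3.5) and (3.7) give $u=O(\theta)$, and the claim follows again.

Combining the claim with (3.8) gives constants $c_1,c_2>0$ such that

$$\|d_{k+1}\|^2\le c_1(V_k-V_{k+1})+c_2\bar\theta\|d_k\|^2 .$$

Let $\Lambda_k=\|d_k\|^2+c_1V_k$. Choose $\bar\theta$ so small that $c_2\bar\theta\le\frac12$ and, by (3.7), $\Lambda_k\ge\frac12\|d_k\|^2$ at regular indices. Then $\Lambda_k$ is comparable to $\|d_k\|^2$ at these indices, and $\Lambda_{k+1}\le\Lambda_k-\frac12\|d_k\|^2$ for consecutive ones. This proves (3.9). ∎

**Theorem 3.1.** *For every run of Algorithm 1 that satisfies Assumption A, the iterates converge R-linearly to a point $\bar x$. For all large $k$,*

$$r_k\ge\alpha_1,\qquad\|d_k\|\le\Delta_k/2,\qquad\|x_k-\bar x\|=O(\|d_k\|).\tag{3.14}$$

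*If $S\succ0$ on $\Omega$, then $\{B_k\}$ is bounded and $g(\bar x)=0$. If $S\prec0$ on $\Omega$, then $g(\bar x)=0$ or the largest eigenvalue of $B_k$ tends to $+\infty$ at least geometrically.*

*Proof.* Among the indices $k_0,\dots,K$, let $N'_K$ count those with $\theta_k>\bar\theta$, and let $N''_K$ count the other irregular ones. Since $d_k\to0$, all but finitely many indices of the first kind have $\delta_k>\bar\theta^2/4$. Hence $N_K'=O(1+L_K)$ by (3.4).

An index of the second kind has $r_k\ge\alpha_1$ and $\|d_k\|=\Delta_k$. By Lemma 3.2, only indices of the first kind can decrease $\lambda_k$. Therefore

$$\lambda_{K+1}\ge\lambda_{k_0}\alpha_2^{N'_K}\alpha_3^{N''_K}.$$

Since $\{\lambda_k\}$ is bounded, $N_K:=N'_K+N_K''=O(1+L_K)$.

The regular indices up to $K$ form at most $N_K+1$ blocks. By (3.9), the total step length in a block is at most a constant times the length of its first step. Thus $L_K$ is at most a constant times a sum of at most $2N_K+1$ distinct terms $\|d_k\|$. These terms tend to zero. So for every $\epsilon>0$ there is $c_\epsilon$ such that

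$$L_K\le c_\epsilon+\epsilon(1+L_K)\qquad\text{for all }K .$$

Taking $\epsilon=\frac12$ shows that $L_K$ is bounded. Hence all large indices are regular, and (3.4) gives

$$\sup_k\Psi_k<\infty,\qquad\theta_k\to0 .\tag{3.15}$$

Now (3.9) gives R-linear convergence and $\|x_k-\bar x\|\le\sum_{j\ge k}\|d_j\|=O(\|d_k\|)$. The bounded sequence $\{\lambda_k\}$ is eventually nondecreasing, so it is multiplied by $\alpha_3$ only finitely often. This proves (3.14).

For large $k$, (3.1) gives $B_k\succeq-C_k$ and $g_k=-M_kd_k$. By (3.15) and the second sum in (2.2), the eigenvalues of $\sigma B_k$ are bounded above. If $\sigma=1$, then $\{B_k\}$ is therefore bounded, and $g_k\to0$. If $g(\bar x)\ne0$, then $\|M_k\|\ge\|g_k\|/\|d_k\|$ grows at least geometrically, while the eigenvalues of $B_k$ stay bounded below. ∎

## 4. Superlinear convergence.

When $S\prec0$, Theorem 3.1 gives no upper bound on $B_k$. The rate can be determined without one.

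**Theorem 4.1.** *Let a run of Algorithm 1 satisfy Assumption A, and suppose that its limit $\bar x$ is stationary, as it must be if $S\succ0$. Then (1.3) holds and $x_k\to\bar x$ Q-superlinearly.*

*Proof.* All large indices are regular. Since $g(\bar x)=0$, (3.14) gives $\|g_{k+1}\|=O(\|d_{k+1}\|)$. By (3.10),

$$\|z_k\|=O(\|d_{k+1}\|+\|d_k\|^2).\tag{4.1}$$

In particular, $z_k=O(\|d_k\|)$ by (3.9). Then (3.6) gives $V_k=O(\theta_k\|d_k\|^2)$, so $t_k\to1$ by (3.15). Now (3.8) yields $\|d_{k+1}\|=o(\|d_k\|)$.

Returning to (4.1), we get $z_k=o(\|d_k\|)$, which implies (1.3). Finally,

$$\|x_{k+1}-\bar x\|=O(\|d_{k+1}\|)=o(\|d_k\|)=o\big(\|x_k-\bar x\|+\|x_{k+1}-\bar x\|\big).\qquad∎$$

**Remark 4.1.** The form $C=J^TJ$ has not been used so far, only that $C$ is symmetric and Lipschitz continuous. We may therefore take $C=0$, which gives the ordinary BFGS trust region method with this radius. On a strongly convex function with a locally Lipschitz Hessian, every run of that method converges Q-superlinearly to the minimizer, even if $B_0$ is indefinite.

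The second alternative in Theorem 3.1 can be removed without knowing the sign of $S$.

**Corollary 4.1.** *Let $B_0$ be definite. Modify Step 5 by replacing $B_k$ with $-B_k$ before the update whenever $(d_k^TB_kd_k)(y_k^Td_k)<0$. Then every run satisfying Assumption A converges Q-superlinearly to a local minimizer of $F$.*

*Proof.* By Proposition 2.1 and induction, $B_{k+1}$ is definite and has the sign of $y_k^Td_k$. Lemma 3.1 still applies, so this sign is eventually $\sigma$. From then on no replacement occurs, and the tail is a run of Algorithm 1 with $\sigma B_k\succ0$. If $\sigma=-1$, these matrices have no positive eigenvalue. Thus the limit is stationary in both cases by Theorem 3.1, and Theorem 4.1 applies. ∎

## 5. Convergence to nonstationary points.

We now show that the unmodified algorithm does fail. In this section $S$ need not be definite. Like the examples in [5, 14], the construction uses self-similarity. Here the function is prescribed, and only the initial data are chosen.

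**Theorem 5.1.** *Let $n\ge2$, and let $P$ be $C^3$ near a point $\bar x$ with $g(\bar x)\ne0$. Suppose that, on $g(\bar x)^\perp$, the form $H(\bar x)$ is positive definite and the form $S(\bar x)$ is not positive semidefinite. Let $-1/h$ be any negative eigenvalue of $S(\bar x)$ relative to $H(\bar x)$ on that subspace.*

*For any admissible $\alpha_0,\dots,\alpha_3,\lambda_0$ and any neighbourhood $U$ of $\bar x$, there is a run of Algorithm 1 with $B_0\succ0$ such that*

$$x_k\in U,\qquad M_k\succ0,\qquad\|d_k\|\le\Delta_k/2,\qquad r_k>1\qquad\text{for all }k,$$

*and*

$$x_k\to\bar x,\qquad\frac{\|d_{k+1}\|}{\|d_k\|}\to\kappa_*:=\frac{\sqrt{h^2+4}-h}{2}.$$

*Proof.* We rescale the iteration so that it extends to steps of length zero. We then find a fixed point of the extension, and reach its stable manifold from a positive definite matrix.

*Part 1: the state space.* Bars denote values at $\bar x$. Choose an eigenvector $e\perp\bar g$ with

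$$e^T\bar Se=-1,\qquad\bar He+h\bar Se\in\operatorname{span}\{\bar g\}.$$

Then $e^T\bar He=h$ and $e^T\bar Ce=1+h$. The vectors $\bar g$ and $\bar Se$ are independent, and their span contains $\bar Ce$. Let $N$ be the orthogonal projector onto $\{\bar g,\bar Se\}^\perp$, so that $N\bar Ce=0$.

A state is a tuple $\zeta=(x,\tau,v,t,G)$ with $G$ symmetric. It represents the step $d=\tau v$ and the inverse matrix $G=B^{-1}$. Put $p=g(x)+\tau C(x)v$ and $Y=\mathcal S(x,\tau v)v$, and let $\mathcal M$ be the set of states satisfying

$$Gp=-\tau v,\qquad v^Tp=\tau t,\qquad v^TY=-1 .\tag{5.1}$$

If $\tau\ne0$ and $G$ is invertible, these equations say that

$$(C+B)d=-g,\qquad d^TBd=-\tau^2t,\qquad y^Td=-\tau^2,\qquad\text{where }y=\tau Y.\tag{5.2}$$

The set $\mathcal M$ contains the points

$$\zeta(t,\gamma)=(\bar x,\,0,\,e,\,t,\,\gamma ee^T+N).$$

At these points, the first equation in (5.1) has a surjective derivative in $G$. The other two do not involve $G$, and their gradients in $v$ are the independent vectors $\bar g$ and $2\bar Se$. Thus $\mathcal M$ is locally a $C^1$ manifold, with $\tau$ as one of its coordinates. Let $\mathcal M_0$ be the hypersurface $\tau=0$.

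*Part 2: the iteration map.* Put

$$\Pi=I+vY^T,\qquad\xi=\Pi GY,\qquad\gamma=Y^TGY .$$

Then $\Pi^2=\Pi$, $\Pi v=0$ and $\Pi^TY=0$. By (2.1), an accepted step gives

$$x_+=x+\tau v,\qquad G_+=\Pi G\Pi^T-vv^T,\qquad g_+=p+\tau\tilde Y,\quad\text{where }\tilde Y=Y+(C_+-C)v .$$

From (5.1) we have $\Pi^Tp=p+\tau tY$. It follows that

$$G_+p=\tau t(\xi-v),\qquad p^TG_+p=\tau^2\big(t+(\gamma-1)t^2\big).$$

Hence $G_+g_+=\tau w$ and $g_+^TG_+g_+=\tau^2\omega$, where

$$w=t(\xi-v)+G_+\tilde Y,\qquad\omega=t+(\gamma-1)t^2+2t\tilde Y^T(\xi-v)+\tilde Y^TG_+\tilde Y .$$

These are $C^1$ functions of the state. On $\mathcal M_0$ they reduce to

$$w=(1-t)v+t\xi,\qquad\omega=(\gamma-1)t^2+3t-1 .\tag{5.3}$$

The next full step is $\tau v'$, where $v'=-(I+G_+C_+)^{-1}w$. Define

$$\kappa=\big(-v'^T\mathcal S(x_+,\tau v')v'\big)^{1/2},\qquad t_+=\frac{(v'-w)^TC_+v'-\omega}{\kappa^2},$$

$$\Phi(\zeta)=(x_+,\ \kappa\tau,\ v'/\kappa,\ t_+,\ G_+).$$

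With $p_+=g_++\tau C_+v'$, we have $G_+p_+=-\tau v'$ and $\tau v'^Tp_+=-p_+^TG_+p_+=\tau^2\kappa^2t_+$. So wherever $\Phi$ is defined, $\Phi(\zeta)$ satisfies (5.1) if $\tau\ne0$, and by continuity also if $\tau=0$.

At $\zeta(t,\gamma)$ we have $\xi=0$ and $G_+=N-ee^T$. For a scalar $s$ and $\eta\in\operatorname{range}N$,

$$(I+G_+\bar C)(se+\eta)=-hse+(\eta+N\bar C\eta).$$

Every null vector of $I+G_+\bar C$ lies in the range of $G_+$, so it has the form $se+\eta$. Since $e\notin\operatorname{range}N$ and $\bar C\succeq0$, it is zero. For $t<1$ we then find

$$v'=\frac{1-t}{h}\,e,\qquad\kappa=\frac{1-t}h>0 .$$

Thus $\Phi$ is defined and $C^1$ near every $\zeta(t,\gamma)$ with $t<1$.

*Part 3: a fixed point and a second preimage.* For $\gamma=-1$, (5.3) gives $\omega=(2t-1)(1-t)$. Hence $\kappa^2t_+=\kappa^2-t(1-t)$, that is,

$$\Phi(\zeta(t,-1))=\zeta\Big(1-\frac{h^2t}{1-t},\,-1\Big).\tag{5.4}$$

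Put $t_*=\kappa_*^2\in(0,1)$. Since $1-t_*=h\kappa_*$, the point $\zeta^*=\zeta(t_*,-1)$ is fixed, and $\kappa(\zeta^*)=\kappa_*$.

On $\mathcal M_0$ near $\zeta^*$, put $\beta=2/(1-t)$ and define

$$\Theta(\zeta)=(x,0,v,-1,G'),\qquad G'=\Pi G\Pi^T+\beta t(\xi v^T+v\xi^T)+(5+\beta^2\omega)vv^T .$$

On $\mathcal M_0$ we have $Gg=0$, $v^Tg=0$ and $\xi^Tg=0$. Thus $G'g=0$, and $\Theta$ maps into $\mathcal M_0$.

The new state has the same $G_+$ as $\zeta$. Its values of $\xi$ and $\gamma$ are $-\beta t\xi$ and $5+\beta^2\omega$. By (5.3), the pair $(w,\omega)$ is therefore replaced by $(\beta w,\beta^2\omega)$, which changes neither $v'/\kappa$ nor $t_+$. Consequently,

$$\Phi\circ\Theta=\Phi\quad\text{on }\mathcal M_0\text{ near }\zeta^* .\tag{5.5}$$

In particular, $\Phi$ maps the point

$$\zeta^\circ:=\Theta(\zeta^*)=\zeta(-1,\gamma^\circ),\qquad\gamma^\circ=1+\frac{4t_*}{1-t_*}>1,$$

to $\zeta^*$.

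*Part 4: an orbit with nonzero steps.* Apply Proposition 2.3 at $\zeta^*$. Since $\tau\circ\Phi=\kappa\tau$, the differential of $\tau$ is a left eigenvector of $D\Phi(\zeta^*)$ with eigenvalue $\kappa_*\in(0,1)$. It therefore vanishes on $E^{cu}$, so $E^{cu}$ is tangent to $\mathcal M_0$. By (5.5),

$$E^{cu}=D\Phi(\zeta^*)E^{cu}\subset D\Phi(\zeta^\circ)\,T_{\zeta^\circ}\mathcal M_0 .$$

Thus the restriction of $\Phi$ to $\mathcal M_0$ is transversal to $W^s$ at $\zeta^\circ$. By the implicit function theorem, for every small $\tau_0>0$ there is a state $\zeta_0$ with $\tau=\tau_0$ and $\Phi(\zeta_0)\in W^s$. Moreover, $\zeta_0\to\zeta^\circ$ as $\tau_0\to0$.

For $k\ge1$, the states $\zeta_k=\Phi^k(\zeta_0)$ converge to $\zeta^*$. They all lie as close to $\zeta^*$ as we wish if $\tau_0$ is small. Since $\kappa>0$, every $\tau_k$ is positive.

*Part 5: the orbit is a run.* Extend $\bar g$ to a basis $\bar g,f_1,\dots,f_{n-2}$ of $e^\perp$. For a state near $\zeta(t,\gamma)$ with $\tau\ne0$, the vectors

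$$p/\tau,\quad\bar Se,\quad f_1,\dots,f_{n-2}$$

form a basis of $\mathbb R^n$. As the state tends to $\zeta(t,\gamma)$, their images under $G$ tend to $-e$, $-\gamma e$ and $Nf_i$. By (5.1), the matrix of the form $G$ in this basis tends to

$$\begin{pmatrix}-t&1\\1&\gamma\end{pmatrix}\oplus Q,\qquad Q=(f_i^TNf_j)\succ0 .$$

At $\zeta^\circ$ this limit is positive definite, because $\gamma^\circ>1$. Hence $B_0=G_0^{-1}\succ0$ and $M_0\succ0$.

At $\zeta^*$ the limit is nonsingular, because $t_*\ne1$. Hence $B_k=G_k^{-1}$ exists for $k\ge1$. The matrix $C+G^{-1}$ is congruent to $G+GCG$. As the state tends to $\zeta^*$, the matrix of this form tends to

$$\begin{pmatrix}1+h-t_*&-h\\-h&h\end{pmatrix}\oplus Q',\qquad Q'\succeq Q .$$

This is positive definite, so $M_k\succ0$ for all $k$.

For small $\tau_0$ we also have $x_k\in U$ and $\|d_k\|\le\lambda_0\|g_k\|/2$ for all $k$, because $\bar g\ne0$. By (5.2), $d_k$ is the unique solution of the subproblem with $\lambda_k=\lambda_0$, and both denominators in (1.2) are nonzero. Near $\zeta(t,\gamma)$,

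$$Pred=\tfrac12\tau^2(1+h-t+o(1)),\qquad Ared=2\,Pred-\tfrac12\tau^2(h+o(1)).$$

The ratio tends to $2-h/(1+h-t)$, which exceeds one for both $t=-1$ and $t=t_*$. By induction, every step is accepted, $\lambda_k=\lambda_0$, and Algorithm 1 generates this orbit. The two limits in the theorem follow from $\zeta_k\to\zeta^*$. ∎

**Corollary 5.1.** *Let $n\ge2$, and let $P$ be $C^3$ near a stationary point $x^*$ at which $H\succ0$ and $S$ is nonsingular. Then $S(x^*)\succ0$ if and only if $x^*$ has a neighbourhood $U$ such that every run with $B_0\succ0$ and with all iterates in $U$ converges to $x^*$.*

*Proof.* If $S(x^*)\succ0$, apply Theorem 3.1 on a small closed ball. Otherwise choose $e_0$ with $e_0^TS(x^*)e_0<0$. Since $g$ is a local diffeomorphism and $n\ge2$, there are points $\bar x$ arbitrarily close to $x^*$ with $0\ne g(\bar x)\perp e_0$. Theorem 5.1 applies at those sufficiently close. ∎

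**Example 5.1.** Let $n\ge2$ and $P(x)=\big(x,\ 1-\frac14\|x\|^2\big)\in\mathbb R^{n+1}$. Then

$$F(x)=\tfrac12+\tfrac14\|x\|^2+\tfrac1{32}\|x\|^4,\qquad S(x)=-\tfrac18(4-\|x\|^2)I .$$

The function $F$ is strongly convex, and its minimizer $0$ has residual norm one. Assumption A holds whenever $\|x_0\|<2$. Every such run converges, and it does so Q-superlinearly if its limit is $0$.

Nevertheless, every point $\bar x$ with $0<\|\bar x\|<2$ is the limit of a run with $B_0\succ0$. For these runs $h=(4+\|\bar x\|^2)/(4-\|\bar x\|^2)$.

**Remark 5.1.** Full steps and the update (1.2) are invariant under linear changes of variables. The failure therefore also occurs with $B_0=I$ and a sufficiently large $\lambda_0$, on a linear reparametrization of Example 5.1.

**Remark 5.2.** The initial data in Theorem 5.1 are tuned. The map in (5.4) has derivative $-1/t_*$ at its fixed point, so that point is unstable. We do not claim that the failure occurs on a set of positive measure.

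## 6. Conclusions.

We have determined what the update (1.2) does in Algorithm 1, on smooth strongly convex regions with a definite second-order term. If the term is positive, both matrix hypotheses of [17] follow from the update, whatever the inertia of the nonsingular initial matrix. If it is negative, the iterates still converge, and they converge superlinearly whenever the limit is stationary. For $n\ge2$ the limit can be nonstationary, so the boundedness hypothesis of [17] cannot simply be deleted. The sign change in Corollary 4.1 restores convergence to a minimizer for both signs.

We have not determined whether the failing initial data always form a null set. The rate for indefinite or singular $S$ is also not settled here, nor is the behaviour with inexact subproblem solutions or without updates at rejected steps.
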